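# Bayes factors for logistic regression under separation: sharp tail conditions and a uniformly consistent prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Default priors for logistic regression are often designed so that Bayes factors exist for separated samples, yet their consistency is proved in a regime where separation disappears. We study variable selection when separation persists, assuming i.i.d. observations, a fixed number $p$ of covariates, fixed prior model probabilities and an identifiable true model. For bounded covariates and separation with a margin, we derive the expansion that replaces Schwarz's formula. It shows that Laplace power-expected-posterior priors fail to discard irrelevant covariates under complete separation, and it characterizes the consistent mixtures of $g$-priors whose mixing distribution depends only on model size. For Student priors with $\nu_j$ degrees of freedom in models with $j$ covariates, the condition is $\nu_{j+1}>\nu_j$. On finitely supported designs, consistency is uniform in the size of the coefficients if and only if $\nu_{j+1}>\nu_j+j-1$. Without a margin, and for $p\ge3$, every fixed mixture of $g$-priors and every fixed prior with full support fails for some design. Finally, we construct a vanishing, sample-size-dependent modification of a default prior that is uniformly consistent for every covariate distribution with a finite, nonsingular second moment matrix.

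## 1 Introduction

Logistic regression is the standard model for binary outcomes, and separation is one of its most familiar difficulties. When a linear predictor splits the successes from the failures, possibly with ties, the maximum likelihood estimate is infinite (Albert and Anderson, 1984). A proper prior keeps the posterior well defined, and the consequences for estimation are well understood (e.g., see Firth, 1993, Gelman et al., 2008, Ghosh et al., 2018 and arXiv:2612.22195). Much less is known about variable selection.

Default priors for this purpose include mixtures of $g$-priors (Zellner and Siow, 1980; Liang et al., 2008; Bayarri et al., 2012), their versions for generalized linear models (Sabanés Bové and Held, 2011; Li and Clyde, 2018), and the Jeffreys prior (Chen et al., 2008). Porwal and Rodriguez (2021) observed that the prior of Li and Clyde is improper under separation, and introduced the Laplace power-expected-posterior (LPEP) prior largely to handle such samples. Their consistency theorem, however, fixes a finite vector of coefficients, so the probability of separation tends to zero. The expansions of Schwarz (1978) and Haughton (1988), and the high-dimensional ones of Barber et al. (2016) and Lee et al. (2024), likewise need a likelihood that is nearly quadratic around a finite maximum. Thus the Bayes factors exist under separation, but this theory does not say whether they select the right model.

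In this paper we answer that question by allowing the true coefficients to be arbitrarily large, or infinite. Fitting observations that are separated with a margin takes coefficients of order $\log n$. The marginal likelihood is then governed by the prior probability of a distant region, and an irrelevant covariate need not pay the usual factor $n^{-1/2}$. We obtain four groups of results.

1. For bounded covariates and separation with a margin, we find the asymptotic marginal likelihood of mixtures of $g$-priors (Theorem 1). If the separation is complete, all three versions of the LPEP keep positive posterior probability on every model containing the true one (Theorem 2).
2. In the same setting, we characterize consistency among all mixing distributions that depend only on model size (Theorem 3). For polynomial tails and finitely supported designs we also characterize uniform consistency, which requires degrees of freedom that grow quadratically with model size (Theorem 4). The Jeffreys prior is uniformly consistent on those designs (Theorem 5).
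3. Without a margin, and with at least three covariates, no fixed mixture of $g$-priors and no fixed prior with full support is consistent for all designs (Theorem 6).
4. A prior that depends on the sample size can be uniformly consistent for every covariate distribution with a finite, nonsingular second moment matrix, while keeping the usual marginal likelihoods at fixed finite coefficients (Theorem 7).

The closest earlier work concerns different limits. Letac and Massam (2012) relate Bayes factors for loglinear models to faces of a polytope as a conjugate prior becomes diffuse. Di Gennaro et al. (2026) obtain solid angles of separating cones as the scale of a Gaussian prior grows, and Rosset et al. (2004) show that vanishing penalties lead to maximal margins. In these limits the sample is held fixed. Singular learning theory (Watanabe, 2009; Drton and Plummer, 2017) corrects Schwarz's formula for unidentified parameters in compact sets, where prior tails play no part.

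The rest of the paper is arranged as follows. Section 2 reviews the priors and defines consistency. Section 3 gives the expansion and applies it to the LPEP. Section 4 contains the characterizations and the impossibility theorem, and Section 5 constructs the uniformly consistent prior. Section 6 discusses the results. Proofs are in the appendices.

## 2 Default priors and separation: A brief review

Let $(\mathbf x_i,y_i)$, $i=1,\dots,n$, be i.i.d. The covariate vector $\mathbf x=(1,x_1,\dots,x_p)^T$ has distribution $Q$, and $\Sigma=\mathsf E\,\mathbf x\mathbf x^T$ is finite and nonsingular. Write $\theta(\mathbf x)=\Pr(y=1\mid\mathbf x)$, $\sigma(t)=1/(1+e^{-t})$ and
$$\lambda=\log n .$$
A model $\gamma\subseteq\{1,\dots,p\}$ has $p_\gamma$ covariates and an intercept, so its dimension is $k_\gamma=p_\gamma+1$. It has design matrix $X_\gamma$, likelihood $L_\gamma(\beta)$ with supremum $\hat L_\gamma$, marginal likelihood $m_\gamma$, and prior probability $f(\gamma)>0$. Neither $p$ nor $f$ depends on $n$. We abbreviate "with probability tending to one" to w.h.p., and ignore the event, of vanishing probability, that the full design matrix $X$ is rank deficient.

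### 2.1 Priors

A *mixture of $g$-priors* is
$$\beta_\gamma\mid g\sim\mathsf N\big(0,\;g\,\hat\Sigma_\gamma^{-1}\big),\qquad \hat\Sigma_\gamma=X_\gamma^TX_\gamma/n,\qquad g\sim H_\gamma, \tag{1}$$
where $H_\gamma$ is a probability distribution on $(0,\infty)$ that does not depend on $n$ or $X$. As in Porwal and Rodriguez (2021), the Gaussian kernel includes the intercept. Put
$$T_\gamma(t)=H_\gamma(\sqrt g>t),\qquad \Phi_{\gamma,r}(t)=\int g^{-r/2}e^{-t^2/(2g)}\,dH_\gamma(g).$$
For $r\ge1$, $\Phi_{\gamma,r}$ is proportional to the density of $r$ standardized coefficients at radius $t$. The prior has *tail index* $\nu>0$ if $T_\gamma$ is regularly varying with index $-\nu$. A point mass gives a unit information prior. The Zellner–Siow prior and the limiting form of the robust prior have $\nu=1$, and the hyper-$g/n$ prior has $\nu=2$.

The LPEP is defined through imaginary data. Draw $t\sim\mathsf{Beta}(\frac12,\frac12)$ and independent $y_i^*\sim\mathsf{Bernoulli}(t)$, and condition on $y^*$ not being separated in the full model. Let $\hat\beta_\gamma(y^*)$ and $J_\gamma(y^*)$ be the resulting maximum likelihood estimate and observed information. Then
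$$\beta_\gamma\mid y^*,\delta\sim\mathsf N\big(\hat\beta_\gamma(y^*),\;\delta J_\gamma(y^*)^{-1}\big).$$
The unit information version has $\delta=n$. In the hyper-$g/n$ version, $\delta/n$ has density $(1+s)^{-2}$ on $s>0$. In the robust version, $\delta$ has density proportional to $(1+\delta)^{-3/2}$ on $1+\delta>(n+1)/k_\gamma$.

### 2.2 Separation and consistency

Let $\mathcal M_\gamma$ be the closure in $L^1(Q)$ of the functions $\sigma(\mathbf x_\gamma^T\beta)$. For $\epsilon>0$, let $\Theta_\epsilon(\gamma_T)$ be the set of $\theta\in\mathcal M_{\gamma_T}$ such that
$$\epsilon\le\mathsf E\,\theta\le1-\epsilon,\qquad \operatorname{dist}_{L^1(Q)}(\theta,\mathcal M_\gamma)\ge\epsilon\quad\text{for all }\gamma\not\supseteq\gamma_T ,$$
and put $\Theta(\gamma_T)=\bigcup_\epsilon\Theta_\epsilon(\gamma_T)$. These identifiability conditions say that the response is not constant and that every covariate of the true model $\gamma_T$ is needed.

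A family of priors is *consistent at* $\theta\in\Theta(\gamma_T)$ if $\Pr(\gamma_T\mid y)\to1$ in probability. It is *uniformly consistent for* $Q$ if, for all $\gamma_T$ and $\epsilon$,
$$\sup_{\theta\in\Theta_\epsilon(\gamma_T)}\mathsf E_\theta\{1-\Pr(\gamma_T\mid y)\}\to0 .$$
For each $n$ the law of the data is continuous in $\theta$, in total variation. The definition is therefore unchanged if only finite coefficients are allowed, so uniform consistency is a requirement on the ordinary logistic model.

We call $\theta$ *separated with a margin in* $\gamma$ if there are vectors $u$ and $\beta^\circ$ with the following properties.

- On the overlap set $O=\{\mathbf x_\gamma^Tu=0\}$ we have $\theta=\sigma(\mathbf x_\gamma^T\beta^\circ)$.
- $Q(O)<1$, and almost everywhere outside $O$ we have $|\mathbf x_\gamma^Tu|\ge1$ and $\theta=\mathbf 1(\mathbf x_\gamma^Tu>0)$.

The separation is *complete* if $Q(O)=0$. A binary risk factor whose carriers are all cases gives an example with $Q(O)>0$. For finitely supported $Q$, these functions are all the boundary points of the model (e.g., see Geyer, 2009).

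## 3 The marginal likelihood under separation

Let $\theta$ be separated with a margin in $\gamma$. Put $\tilde{\mathbf x}=\Sigma_\gamma^{-1/2}\mathbf x_\gamma$ and $I_\gamma=\mathsf E\{\theta(1-\theta)\tilde{\mathbf x}\tilde{\mathbf x}^T\}$. This information matrix is singular. Let $r_\gamma$ be its rank, $N_\gamma$ its null space, and $|I_\gamma|_+$ the product of its nonzero eigenvalues. For $v\in N_\gamma$ define
$$\mu_\gamma(v)=\operatorname*{ess\,inf}_{\mathbf x\notin O}\ (2\theta(\mathbf x)-1)\,\tilde{\mathbf x}^Tv,\qquad M_\gamma=\max_{v\in N_\gamma,\ \|v\|=1}\mu_\gamma(v)>0 .$$
In words, $M_\gamma$ is the largest margin of a linear predictor that vanishes on $O$ and has unit second moment. Let $\xi$ be standard normal on $N_\gamma$.

**Theorem 1.** *Let $Q$ have bounded support and let $\theta$ be separated with a margin in $\gamma$. Use the prior (1), and write $r=r_\gamma$.*

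*(i) Whenever $0<A<1/M_\gamma<B$, there are $c,C>0$ such that w.h.p.*
$$c\,\Phi_{\gamma,r}(B\lambda)\le\frac{m_\gamma}{\hat L_\gamma\,n^{-r/2}}\le C\,\Phi_{\gamma,r}(A\lambda).$$

*(ii) If the prior has tail index $\nu$, then*
$$m_\gamma=\{1+o_P(1)\}\ \hat L_\gamma\,n^{-r/2}\,|I_\gamma|_+^{-1/2}\ \frac{T_\gamma(\lambda)}{\lambda^{r}}\ \frac{\nu}{\nu+r}\ \mathsf E\,\mu_\gamma(\xi)_+^{\nu+r}.$$

The proof is in Appendix B. For power tails, Schwarz's penalty $k_\gamma\log n$ becomes
$$r_\gamma\log n+2(r_\gamma+\nu)\log\log n .$$

Suppose that $\theta\in\Theta(\gamma_T)$ is separated with a margin in $\gamma_T$ and that all models share one mixing distribution. Models that do not contain $\gamma_T$ are negligible by Appendix A. For the others, $\hat L_\gamma/\hat L_{\gamma_T}=O_P(1)$, and this ratio equals one if $r_\gamma=r_{\gamma_T}$. Theorem 1 then has two consequences.

- If the prior has a tail index, the posterior converges to a distribution whose support is exactly $\{\gamma\supseteq\gamma_T:r_\gamma=r_{\gamma_T}\}$.
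- If $g$ is fixed, then $\log(m_\gamma/\hat L_\gamma)=-\{1+o_P(1)\}\lambda^2/(2gM_\gamma^2)$. The posterior concentrates on the models with the largest margin. In particular, $\Pr(\gamma_T\mid y)\to0$ whenever irrelevant covariates increase the margin.

### 3.1 The LPEP prior

The LPEP is not of the form (1), but under complete separation it behaves like such a prior with tail index one.

**Theorem 2.** *Let $Q$ have bounded support, and let $\theta\in\Theta(\gamma_T)$ be completely separated with a margin in $\gamma_T$. For every $\gamma\supseteq\gamma_T$,*
$$m^{LPEP}_\gamma=\{1+o_P(1)\}\ \frac{a_\gamma}{\lambda}\ \mathsf E\,\mu_\gamma(\xi)_+ ,$$
*where $a_\gamma$ equals $4/\pi$, $2$ and $4\log\lambda/(\pi\sqrt{k_\gamma})$ for the unit information, hyper-$g/n$ and robust versions, respectively. Every model containing $\gamma_T$ therefore has a positive limiting posterior probability, and all three versions are inconsistent unless $\gamma_T$ is the full model.*

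The proof is in Appendix C. Heavy tails arise even for $\delta=n$, because the imaginary information per observation, $t(1-t)\Sigma_\gamma$, remains random in the limit. The Gaussian intrinsic prior stated in Theorem 3 of Porwal and Rodriguez (2021) is the component $t=1/2$ of this mixture.

As an illustration, let $x_1,x_2$ be independent fair signs and $y=\mathbf 1(x_1=1)$. The margins of the two correct models are $\xi_1-|\xi_0|$ and $\xi_1-|\xi_0|-|\xi_2|$. Gaussian integration by parts over the corresponding cones shows that their positive parts have means $(\sqrt2-1)/\sqrt{2\pi}$ and $(2/\sqrt3-1)/\sqrt{2\pi}$. For the first two versions of the LPEP,
$$\frac{m_{\{1,2\}}}{m_{\{1\}}}\ \xrightarrow{P}\ \frac{2/\sqrt3-1}{\sqrt2-1}\approx0.373 .$$
With a Beta-Binomial(1,1) prior on models, the inclusion probability of the noise variable $x_2$ converges to about $0.43$.

## 4 Model selection consistency under separation

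### 4.1 Tail behavior

Suppose now that $H_\gamma$ depends only on $j=p_\gamma$, and write $H_j$, $T_j$ and $\Phi_{j,r}$. The next theorem makes no regularity assumption on these distributions.

**Theorem 3.** *For the priors (1), the following statements are equivalent.*

*(i) For every $Q$ with bounded support and every $\gamma_T$, the priors are consistent at each $\theta\in\Theta(\gamma_T)$ that is separated with a margin in $\gamma_T$.*

*(ii) The same holds for every finitely supported $Q$.*

*(iii) For $j=1,\dots,p-1$ and every $a>0$,*
$$\lim_{t\to\infty}\frac{\Phi_{j+1,j}(at)}{\Phi_{j,j}(t)}=0. \tag{2}$$

*If $T_j(t)\sim c_jt^{-\nu_j}$ with $c_j,\nu_j>0$, then (2) is equivalent to $\nu_1<\nu_2<\dots<\nu_p$.*

The proof is in Appendix D. Each added covariate must make the tails lighter, by more than any change of scale can. For $p\ge2$ this excludes every family in which the $H_j$ agree up to scale, including all four examples of (1) in Section 2.1.

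Independent priors on the coefficients fail for a simpler reason. Let $x_1$ be a binary risk factor whose carriers are all cases, and let $x_2$ be its interaction with another binary variable. The likelihood is increasing in $\beta_2$. If $(\beta_0,\beta_1)$ has the same prior in both models and $\beta_2$ is conditionally symmetric about zero, then $m_{\{1,2\}}\ge m_{\{1\}}/2$ for every $n$.

### 4.2 Uniform consistency

Porwal and Rodriguez (2021) note that information consistency, which concerns increasingly extreme samples of a fixed size, has no force for binary data. Uniform consistency is a natural substitute, since it lets the signal become extreme along with $n$. In particular, it covers cells whose expected number of failures stays bounded, so that separation can occur in some samples and not in others. It turns out to demand more than (2).

**Theorem 4.** *In (1), suppose that $T_j(t)\sim c_jt^{-\nu_j}$ with $c_j,\nu_j>0$, and that $\int g^{-(j+1)/2}dH_j<\infty$, for $j=0,\dots,p$. The priors are uniformly consistent for every finitely supported $Q$ if and only if*
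$$\nu_{j+1}>\nu_j+j-1,\qquad j=1,\dots,p-1. \tag{3}$$

The assumptions cover multivariate Student priors with $\nu_j$ degrees of freedom. Condition (3) forces $\nu_j>(j-1)(j-2)/2$. The extra term arises because a single failure among cells that are otherwise all successes can confine $j$ directions of the true model. One additional covariate can release $j-1$ of them, and each released direction gains a factor $\log n$.

The Jeffreys prior, with density proportional to $\det\{\sum_i\sigma'(\mathbf x_{\gamma,i}^T\beta)\mathbf x_{\gamma,i}\mathbf x_{\gamma,i}^T\}^{1/2}$, adapts its tails to the design and needs no such tuning.

**Theorem 5.** *Let $Q$ be finitely supported and use the normalized Jeffreys prior in each model. Uniformly over $\theta\in\mathcal M_\gamma$,*
$$\log m_\gamma=\log\hat L_\gamma-\tfrac12k_\gamma\log n+O_P(1),$$
*and these priors are uniformly consistent for $Q$.*

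For a single binomial cell the expansion goes back to Krichevsky and Trofimov (1981). Theorems 4 and 5 are proved in Appendix E.

### 4.3 Separation without a margin

With continuous covariates, the two classes may touch in the true model and be a positive distance apart in a larger one. No fixed choice of tails handles all such cases.

**Theorem 6.** *(i) Let $p\ge2$. For any proper priors that have full support and depend on neither $n$ nor $X$, there are a covariate density with bounded support, a model $\gamma_T$ and a $\theta\in\Theta(\gamma_T)$ for which $\Pr(\gamma_T\mid y)\to0$ in probability.*

*(ii) Let $p\ge3$. There are two pairs $(Q,\theta)$ such that every family of the form (1), whatever its mixing distributions $H_\gamma$, is inconsistent for at least one of them. In both, the covariates are uniform on a union of two polytopes, and $\theta\in\Theta(\gamma_T)$ is the indicator of a halfspace.*

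The proof is in Appendix F. By the continuity noted in Section 2.2, these priors also fail to be uniformly consistent over finite coefficients.

## 5 A uniformly consistent prior

Theorem 6 leaves room for priors that change with the sample size, as priors built from imaginary data do. We keep the center of a default prior and replace its far tail with a small component generated by imaginary samples. These are minimal training samples in the spirit of Berger and Pericchi (1996), and they are allowed to be extreme.

Write $k=k_\gamma$. Choose $S$ uniformly among the sets of $k$ rows for which $X_{S,\gamma}$ is invertible. Choose $z$ uniformly from $(n^{-1}\mathbb Z\cap[-n,n])^k$. Then $X_{S,\gamma}^{-1}z$ is the maximum likelihood estimate for the fractional imaginary responses $\sigma(z)$ at those rows. Let $\Gamma_\gamma$ be the marginal distribution of
$$\beta\mid S,z\sim\mathsf N\big(X_{S,\gamma}^{-1}z,\ (nX_\gamma^TX_\gamma)^{-1}\big).$$
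Let $\Pi_\gamma$ be any prior (1) with $\int g^{-k/2}dH_\gamma<\infty$. Put $\|\beta\|_n=\|X_\gamma\beta\|/\sqrt n$, and take $R_n\to\infty$ with $R_n^2=o(\log n)$. Define
$$\Pi^*_\gamma=(1-n^{-2k^2})\ \Pi_\gamma\big(\,\cdot\,\big|\,\|\beta\|_n\le R_n+p-p_\gamma\big)+n^{-2k^2}\,\Gamma_\gamma . \tag{4}$$
This prior is proper and is invariant under invertible linear reparametrizations of the model. Its total variation distance from $\Pi_\gamma$ tends to zero, so the two have the same intrinsic limit.

**Theorem 7.** *Let $Q$ be any distribution with $\Sigma$ finite and nonsingular.*

*(i) The priors (4) are uniformly consistent for $Q$.*

*(ii) If $\theta=\sigma(\mathbf x_\gamma^T\beta)$ for a fixed finite $\beta$, the ratio of the marginal likelihoods of $\gamma$ under $\Pi^*_\gamma$ and $\Pi_\gamma$ tends to one in probability.*

The proof is in Appendix G. It requires no margin and no bound on the covariates or the coefficients. The device of adding vanishing prior mass near the boundary is borrowed from Xie and Barron (2000), who use it for multinomial coding. Design-free polynomial bounds for logistic likelihoods are also familiar from work on regret and likelihood ratios (e.g., see Chardon et al., 2026). Here the masses are ordered across models so that the smallest correct model wins.

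## 6 Discussion

Keeping Bayes factors finite under separation does not make them consistent. Consistency depends on how the far tails of the priors compare across models, and the intrinsic limit does not determine this comparison. Indeed, the priors in Theorem 7 are uniformly consistent, while their limits are covered by Theorem 6. For categorical covariates, the Jeffreys prior and Student priors satisfying (3) are explicit remedies.

Several questions remain. We have kept $p$ fixed. Theorem 2 treats the LPEP under complete separation only, and Theorem 5 does not cover continuous covariates. The constants in (4) were chosen to make the proof simple, and we have not studied the finite-sample behavior or the computation of that prior.

## Appendix A: Models that omit a relevant covariate

Throughout the appendices, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line. Coefficient vectors are padded with zeros when needed. Let $L_0$ be the likelihood under $\theta$, and put
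$$\Lambda(b)=L(b)/L_0,\qquad Z_\gamma=m_\gamma/L_0,\qquad d_n(b)=\frac1n\sum_i|\theta(\mathbf x_i)-\sigma(\mathbf x_i^Tb)| .$$
For every event $E$ we have $\mathsf E\{\Lambda(b)\mathbf 1_E\mid X\}\le\Pr_b(E\mid X)$. The next lemma combines the testing argument of Schwartz (1965) with the sets of Yatracos (1985).

**Lemma 1.** *Let $\theta$ lie in the closure of the full model. For any $\rho>0$ and any probability measure $\Pi$, which may depend on $X$,*
$$\Pr\Big(\int_{d_n\ge\rho}\Lambda\,d\Pi>e^{-n\rho^2/16}\ \Big|\ X\Big)\le3(n+1)^{p+1}e^{-n\rho^2/16}.$$
*Consequently, for $\gamma\not\supseteq\gamma_T$ and any proper prior, $Z_\gamma\le e^{-cn}$ w.h.p., uniformly over $\Theta_\epsilon(\gamma_T)$.*

*Proof.* Let $E$ be the event that $|\sum_{i:\mathbf x_i^Tv>0}(y_i-\theta(\mathbf x_i))|<n\rho/4$ for all $v$. There are at most $(n+1)^{p+1}$ such index sets. Hoeffding's inequality gives $\Pr(E^c\mid X)\le2(n+1)^{p+1}e^{-n\rho^2/8}$.

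Write $\theta$ as an almost everywhere limit of functions $\sigma(\mathbf x^T\beta_l)$. Suppose $d_n(b)\ge\rho$. For large $l$, one of $v=\pm(\beta_l-b)$ gives an index set over which the sum of $\theta(\mathbf x_i)-\sigma(\mathbf x_i^Tb)$ has absolute value at least $n\rho/2$. Hence $\Pr_b(E\mid X)\le e^{-n\rho^2/8}$. Fubini's theorem and Markov's inequality prove the first claim.

Next,
$$|\sigma(\mathbf x^T\beta)-\sigma(\mathbf x^Tb)|=\int\mathbf 1(\text{exactly one of }\mathbf x^T\beta,\ \mathbf x^Tb\text{ exceeds }t)\,\sigma'(t)\,dt .$$
These indicators form a Vapnik–Chervonenkis class. The empirical mean of the left side therefore converges to its expectation uniformly in $(\beta,b)$, and the bound passes to limits $\theta$. Thus w.h.p. $d_n\ge\epsilon/2$ throughout model $\gamma$, which gives the second claim. ∎

## Appendix B: Proof of Theorem 1 (Marginal likelihood)

Use coordinates in which $\Sigma_\gamma$ is the identity, drop the subscript $\gamma$, and fix a small $\varepsilon>0$. W.h.p. the eigenvalues of $\hat\Sigma$ lie in $[1-\varepsilon,1+\varepsilon]$. Up to factors $1+O(\varepsilon)$, the density of $\mathsf N(0,g\hat\Sigma^{-1})$ then lies between the isotropic Gaussian densities with variances $g/(1+\varepsilon)$ and $g/(1-\varepsilon)$. Both conclusions are stable under such changes as $\varepsilon\to0$, so we may take $\hat\Sigma$ to be the identity.

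Write $\beta=b+v$ with $b\perp N$ and $v\in N$. The likelihood factors as $L_O(b)L_S(b+v)$, where $L_O$ collects the observations in $O$. Since $L_S(b+tu)\to1$ as $t\to\infty$, we have $\hat L=\sup L_O$.

The factor $L_O$ is a regular logistic likelihood on $N^\perp$. Its true parameter is the projection $b^\circ$ of $\beta^\circ$, and its information is $I$. By concavity and the usual Laplace approximation (Fahrmeir and Kaufmann, 1985; Tierney and Kadane, 1986), $\hat L/L_0=O_P(1)$ and w.h.p.
$$\sup_{\|b-b^\circ\|>\varepsilon}L_O\le e^{-cn}\hat L,\qquad\int_{\|b-b^\circ\|\le\varepsilon}L_O\,db=\{1+o_P(1)\}\,\hat L\Big(\frac{2\pi}n\Big)^{r/2}|I|_+^{-1/2}. \tag{5}$$
If $r=0$, then $L_O=1$ and there is no integration over $b$.

We claim that w.h.p., uniformly for $\|b-b^\circ\|\le\varepsilon$,
$$\begin{aligned}L_S(b+v)&\ge1-o(1)&&\text{if }\mu(v)\ge(1+\varepsilon)\lambda,\\ L_S(b+v)&\le e^{-cn^\varepsilon}&&\text{if }\mu(v)+\varepsilon\|v\|\le(1-\varepsilon)\lambda.\end{aligned} \tag{6}$$
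In the first case each factor of $L_S$ is at least $\exp(-Cn^{-1-\varepsilon})$.

For the second case, let $D$ be the compact support of the signed covariate $(2\theta-1)\tilde{\mathbf x}$ outside $O$. By a finite covering argument, w.h.p. every ball of radius $\varepsilon$ centered in $D$ contains at least $cn$ signed sample points. Center the ball at a point that attains $\mu(v)$. Each sample point in it contributes a factor of at most $\sigma((1-\varepsilon)\lambda+C)\le1-cn^{\varepsilon-1}$. This proves (6).

Let $W=m/(\hat L\,n^{-r/2}|I|_+^{-1/2})$. Given $g$, the vectors $b$ and $v$ are independent Gaussians. Therefore (5) and (6) give
$$\begin{aligned}W&\ge\{1+o_P(1)\}\int g^{-r/2}e^{-C/g}\,\Pr\{\sqrt g\,\mu(\xi)\ge(1+\varepsilon)\lambda\}\,dH,\\ W&\le\{1+o_P(1)\}\int g^{-r/2}\,\Pr\{\sqrt g\,(\mu(\xi)+\varepsilon\|\xi\|)\ge(1-\varepsilon)\lambda\}\,dH+e^{-cn^\varepsilon}.\end{aligned} \tag{7}$$
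The last term is negligible, because $\Phi_r(t)\ge ce^{-Ct^2}$.

*Part (i).* We always have $\mu(\xi)\le M\|\xi\|$. We also have $\mu(\xi)\ge(M-\varepsilon)\|\xi\|$ on a set of directions of positive probability, and the direction of $\xi$ is independent of its norm. Moreover, for all $t\ge0$,
$$ce^{-(1+\varepsilon)t^2/2}\le\Pr(\|\xi\|\ge t)\le Ce^{-(1-\varepsilon)t^2/2}.$$
Insert these bounds in (7) and choose $\varepsilon$ small in terms of $A$ and $B$. For large $n$ the strict inequality $B>1/M$ also absorbs the factor $e^{-C/g}$.

*Part (ii).* By Karamata's theorem (Bingham et al., 1987),
$$U(t):=\int_{\sqrt g\ge t}g^{-r/2}dH\sim\frac{\nu}{\nu+r}\,t^{-r}T(t).$$
If $Y\ge0$ has Gaussian tails, then $\mathsf E\,U(\lambda/Y)\sim U(\lambda)\,\mathsf E\,Y^{\nu+r}$. This is the argument of Breiman (1965). Potter's bounds give domination where $\lambda/Y$ exceeds a large constant, and the remainder is negligible because $U(t)\le t^{-r}$.

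Apply this to both lines of (7). In the lower bound, first restrict to $\|\xi\|\le K$, which forces $g\to\infty$ and removes the factor $e^{-C/g}$. Then let $K\to\infty$ and $\varepsilon\to0$. ∎

## Appendix C: Proof of Theorem 2 (The LPEP prior)

Fix a small $\varepsilon\le1/4$, and condition on a design with $\hat\Sigma$ sufficiently close to $\Sigma$. Generate $(t,y^*)$ without conditioning on non-separation. Except with probability $O(n^{-\varepsilon/2})$ we have $|\operatorname{logit}t|\le\varepsilon\lambda$, and hence $t(1-t)\ge n^{-1/4}/4$.

Let $\beta_t=(\operatorname{logit}t,0,\dots,0)^T$. In any model, the imaginary score at $\beta_t$ has expected squared norm at most $Cnt(1-t)$. On the unit ball around $\beta_t$, the information is at least $cnt(1-t)$ times the identity. Chebyshev's inequality and concavity show that $\hat\beta_\gamma(y^*)$ exists and lies within $n^{-1/4}$ of $\beta_t$, except with probability $O(n^{-1/4})$. In that case
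$$J_\gamma(y^*)=\{1+O(n^{-1/4})\}\,nt(1-t)\hat\Sigma_\gamma$$
in the positive semidefinite order. Applying this to the full model shows that conditioning on non-separation changes the prior by $O(n^{-\varepsilon/2})$ in total variation.

Put $G=\delta/\{nt(1-t)\}$. In standardized coordinates, an LPEP draw can thus be coupled with a standard normal $\xi$, independent of $G$, so that
$$\|\beta-\sqrt G\,\xi\|\le2\varepsilon\lambda+\varepsilon\sqrt G\,\|\xi\|$$
outside an event of probability $O(n^{-\varepsilon/2})$. Here $r_\gamma=0$ and $\mu_\gamma$ is Lipschitz. By (6), up to a factor $1+o(1)$ and an additive error $O(n^{-\varepsilon/2})$, the marginal likelihood lies between the two probabilities
$$\Pr\big\{\sqrt G\,(\mu_\gamma(\xi)\mp C\varepsilon\|\xi\|)\ge(1\pm C\varepsilon)\lambda\big\}, \tag{8}$$
where $C$ does not depend on $\varepsilon$.

It remains to find the tail of $\sqrt G$. The variable $V=\{t(1-t)\}^{-1/2}$ satisfies $\Pr(V>s)\sim4/(\pi s)$, which settles the unit information version.

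For the hyper-$g/n$ version, $\sqrt{\delta/n}$ has mean $\pi/2$ and finite moments of every order below two. Breiman's lemma gives $\Pr(\sqrt G>s)\sim2/s$.

For the robust version, $\sqrt{\delta/n}=\{1+O(1/n)\}Y/\sqrt{k_\gamma}$, where $\Pr(Y>s)=1/s$ for $s\ge1$. Also,
$$\Pr(YV>s)=\mathsf E\min(1,V/s)\sim\frac{4\log s}{\pi s}.$$

All three tails are regularly varying with index $-1$. Apply Breiman's lemma to (8) and let $\varepsilon\to0$ to obtain the expansion. Lemma 1 eliminates the models that do not contain $\gamma_T$. ∎

## Appendix D: Proof of Theorem 3 (Tail behavior)

Clearly (i) implies (ii).

*(iii) implies (i).* For $r\ge1$,
$$\int_0^\infty\Phi_{j,r}\big(\sqrt{t^2+s^2}\big)\,ds=\sqrt{\pi/2}\ \Phi_{j,r-1}(t).$$
Integrating (2) in this way shows that $\Phi_{j+1,r}(at)=o(\Phi_{j,r}(t))$ for all $0\le r\le j$ and $a>0$. Iterating over model sizes gives
$$\Phi_{j',r}(at)=o(\Phi_{j,r}(t)),\qquad j'>j\ge\max(r,1). \tag{9}$$

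Let $j=p_{\gamma_T}$ and $r=r_{\gamma_T}$. The response is not constant, so $j\ge1$. The space $N_{\gamma_T}$ is nontrivial, so $r\le j$. A model $\gamma\supsetneq\gamma_T$ has size $j'>j$ and rank $r'\ge r$. For $t\ge1$ we have $\Phi_{j',r'}(t)\le C\Phi_{j',r}(t/2)$. Theorem 1(i) and (9) now give $m_\gamma/m_{\gamma_T}\to0$ in probability. Finally, $Z_{\gamma_T}\ge e^{-C\lambda^2}$ w.h.p., so Lemma 1 eliminates all other models.

*(ii) implies (iii).* Fix $j$ and $0<h<1$. Let $(x_1,x_{j+1})$ be uniform on the three points $(0,0)$, $(h,1)$ and $(1,0)$. Let all other covariates be independent fair signs. Put $\theta=\sigma(x_2+\dots+x_j)$ when $x_1=0$, and $\theta=1$ otherwise.

For each $i\le j$, there are two support points that differ only in $x_i$ and have different values of $\theta$. Hence $\theta\in\Theta(\gamma_T)$ with $\gamma_T=\{1,\dots,j\}$.

Let $\gamma=\gamma_T\cup\{j+1\}$. Both models have rank $j$ and the same maximized likelihood. In $\gamma_T$, the only predictors that vanish on $O$ are multiples of $x_1$, so $M_{\gamma_T}\le\sqrt3\,h$. In $\gamma$, the indicator of the complement of $O$ is a linear predictor, so $M_\gamma>1$. By Theorem 1(i), w.h.p.
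$$\frac{m_\gamma}{m_{\gamma_T}}\ge c\,\frac{\Phi_{j+1,j}(\lambda)}{\Phi_{j,j}(\lambda/(2h))}.$$
Consistency forces the right side to zero. For every large $t$ there is an $n$ with $2ht\le\log n\le3ht$. Since each $\Phi$ is decreasing, (2) holds with $a=3h$. As $h$ is arbitrarily small, it holds for every $a>0$.

The last assertion of the theorem follows from $\Phi_{j,r}(t)\asymp t^{-r-\nu_j}$. ∎

## Appendix E: Proof of Theorems 4 and 5 (Uniform consistency)

### E.1 The likelihood of each cell

It suffices to consider sequences of finite true coefficients. Index the support points $z_a$ of $Q$ by $a$, and restrict $z_a$ to the coordinates of the model under discussion. Cell $a$ has true logit $\eta_a$, $n_a$ observations and $Y_a$ successes. W.h.p. every $n_a\ge cn$.

Let $D_a(t)\ge0$ be the supremum of the cell's log-likelihood minus its value at logit $t$. With $\bar L$ denoting the saturated likelihood,
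$$L(\beta)=\bar L\exp\Big\{-\sum_aD_a(z_a^T\beta)\Big\}.$$

Call a cell *mixed* if $0<Y_a<n_a$. For such a cell put $\hat t_a=\operatorname{logit}(Y_a/n_a)$ and $w_a=\{Y_a(n_a-Y_a)/n_a\}^{-1/2}$. Then $|\hat t_a|\le\lambda$ and $w_a\le\sqrt2$. Since $|\sigma''|\le\sigma'$, the quantity $w_a^2D_a''(t)$ lies between $e^{-|t-\hat t_a|}$ and $e^{|t-\hat t_a|}$. By convexity,
$$D_a(t)\ge c\,\frac{|t-\hat t_a|}{w_a}-C,\qquad D_a(t)=O(1)\ \text{ if }\ |t-\hat t_a|=O(w_a). \tag{10}$$

The other cells are *pure*. Give them the sign $s_a=1$ if $Y_a=n_a$, and $s_a=-1$ if $Y_a=0$. Here $D_a(t)=n_a\log(1+e^{-s_at})$. The inequality $(1+x/n)^n\ge1+x$ gives
$$D_a(t)\ge c\,(\lambda-s_at)_+,\qquad D_a(t)=O(1)\ \text{ if }\ s_at\ge\lambda-O(1). \tag{11}$$

Chernoff's bound gives $\Pr\{D_a(\eta_a)>K\}\le2e^{-K}$ for every $\eta_a$. We may therefore work on the event that all $D_a(\eta_a)\le K$, let constants depend on $K$, and send $K$ to infinity last. On this event,
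$$|\eta_a-\hat t_a|\le Cw_a\ \text{ for mixed cells},\qquad s_a\eta_a\ge\lambda-C\ \text{ for pure cells}.$$

Put $R=1+\min(\lambda,\max_a|\eta_a|)$. In a model containing the truth, consider the polyhedron
$$\{\beta:\ z_a^T\beta=\eta_a\text{ for mixed }a,\quad s_az_a^T\beta\ge\lambda-C\text{ for pure }a\}.$$
It is nonempty and contains no line, so it has a vertex $\beta^*$. All its right-hand sides are $O(R)$, and there are finitely many bases among the $z_a$. Hence $\|\beta^*\|\le CR$.

We use one elementary exchange property. Give positive weights to finitely many vectors, and choose among them a basis of their span with the smallest product of weights. Then each vector is a combination of basis vectors whose weights are at most its own. Otherwise an exchange would reduce the product.

### E.2 Sufficiency in Theorem 4

Under the assumptions, the prior density in a model of dimension $k$ and tail index $\nu$ is w.h.p. within constant factors of $(1+\|\beta\|)^{-k-\nu}$.

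In this subsection, $r_\gamma$ is the rank of the mixed $z_a$ in model $\gamma$. Choose a basis $B$ among them that minimizes $\prod_{a\in B}w_a$, and call this minimum $V_\gamma$. For $\gamma\supseteq\gamma_T$, a basis for $\gamma_T$ extends to one for $\gamma$. Therefore $r_\gamma\ge r_{\gamma_T}$ and $V_\gamma\le CV_{\gamma_T}$.

*Upper bound.* Apply (10) or (11) to a cell with $|\eta_a|\ge R-1$. This gives $L(\beta)/\bar L\le Ce^{-cR}$ on a ball $\|\beta\|\le c'R$. Consequently, $(L/\bar L)^{1/2}$ times the prior density is everywhere at most $C(R+\|\beta\|)^{-k-\nu}$.

The integral of this bound over any fiber on which $(z_a^T\beta)_{a\in B}$ is fixed is at most $CR^{-r_\gamma-\nu}$. Bound the remaining factor $(L/\bar L)^{1/2}$ by applying (10) to the cells in $B$, and integrate over those coordinates. We obtain
$$m_\gamma\le C\,\bar L\,V_\gamma\,R^{-r_\gamma-\nu_{p_\gamma}}. \tag{12}$$

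*Lower bound.* Work in $\gamma_T$, with $j=p_{\gamma_T}$, $k=j+1$ and $r=r_{\gamma_T}$. Extend $B$ by further cells to a basis $B^+$ of $\mathbb R^k$. Define the box
$$\mathcal B=\{v:\ |z_a^Tv|\le w_a\text{ for }a\in B,\quad|z_a^Tv|\le1\text{ for }a\in B^+\setminus B\}.$$
It has bounded diameter and volume of order $V_{\gamma_T}$. By the exchange property, $|z_a^Tv|\le Cw_a$ on $\mathcal B$ for every mixed cell. Thus $L\ge c\bar L$ on $\beta^*+\mathcal B$, and
$$m_{\gamma_T}\ge c\,\bar L\,V_{\gamma_T}R^{-k-\nu_j}. \tag{13}$$
For $j\ge1$ we claim that
$$m_{\gamma_T}\ge c\,\bar L\,V_{\gamma_T}R^{-r-(j-1)-\nu_j}. \tag{14}$$
If $r\ge2$, this follows from (13). If $r\le1$, some cell is pure, so $R\asymp\lambda$. There are two cases.

If $r=0$, then $L\ge c\bar L$ on a ball of radius $c\lambda$ around $2\beta^*$. This ball has prior mass at least $c\lambda^{-\nu_j}$, which gives (14).

If $r=1$, all mixed cells have the same vector $z_a$ in $\gamma_T$, because the first coordinate is always one. They therefore share a logit $\eta$, and $|\eta|\le\lambda+C$. Obtain $u$ from $\beta^*$ by subtracting $\eta$ from the intercept. Then $z_a^Tu=0$ for mixed cells and $s_az_a^Tu\ge-C$ for pure cells. Hence $L\ge c\bar L$ on $\beta^*+[0,1]u+\mathcal B$.

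We check that $\|u\|\asymp\lambda$. The upper bound is immediate. If $|\eta|\le\lambda/2$, any pure cell gives the lower bound. If $\eta>\lambda/2$, the condition $\mathsf E\,\theta\le1-\epsilon$ supplies a cell with $\eta_a\le\operatorname{logit}(1-\epsilon)$. That cell must be pure with $s_a=-1$, so $|z_a^Tu|\ge\lambda$ for large $n$. The case $\eta<-\lambda/2$ is symmetric.

In the coordinates given by $B^+$, the vector $u$ vanishes on $B$, so one of its other coordinates is of order $\lambda$. Adding the segment $[0,1]u$ therefore multiplies the volume of $\mathcal B$ by at least $c\lambda$. This proves (14).

*Conclusion.* Let $\gamma\supsetneq\gamma_T$. After passing to a subsequence, either $R$ is bounded or $R\to\infty$.

If $R$ is bounded, all cells are mixed and $w_a\asymp n^{-1/2}$. Then (12) and (13) give $m_\gamma/m_{\gamma_T}\le Cn^{-1/2}$. This case includes $j=0$, because $\epsilon\le\mathsf E\,\theta\le1-\epsilon$.

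If $R\to\infty$, then (12), (14) and (3) give
$$m_\gamma/m_{\gamma_T}\le CR^{\,j-1+\nu_j-\nu_{p_\gamma}}\to0 .$$
In both cases $Z_{\gamma_T}\ge n^{-C}$, so Lemma 1 eliminates the remaining models.

### E.3 Necessity in Theorem 4

Fix $1\le j<p$. Let $e_i$ be the unit vectors of $\mathbb R^j$, and put $v_i=e_i-j^{-1}\sum_le_l$. Let $(x_1,\dots,x_j;x_{j+1})$ be uniform on the $2j+1$ points
$$(0;0),\qquad(v_i;1),\qquad(-e_i;0),\qquad i=1,\dots,j .$$
Any other covariates are independent fair signs, and we merge cells over them. Take the true logit to be $\lambda+3\lambda(x_1+\dots+x_j)$. It equals $\lambda$ at $(0;0)$ and at each $(v_i;1)$, and $-2\lambda$ at each $(-e_i;0)$. Comparing $(0;0)$ with $(-e_i;0)$ shows that these truths lie in a fixed $\Theta_\epsilon(\gamma_T)$, with $\gamma_T=\{1,\dots,j\}$.

With probability bounded away from zero, there is exactly one failure at $(0;0)$, no failure at any $(v_i;1)$, and no success at any $(-e_i;0)$. Work on this event. The mixed cell then has $\hat t=\lambda+O(1)$ and $w\asymp1$.

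In $\gamma_T$ write $\beta=(\beta_0,b)$ and $h_i=\beta_0+v_i^Tb-\lambda$. The average of the $h_i$ is $\beta_0-\lambda$. By (10) and (11),
$$\frac{L(\beta)}{\bar L}\le C\exp\Big\{-c\Big|\sum_ih_i\Big|-c\sum_i(-h_i)_+\Big\}\le C\exp\Big\{-c'\sum_i|h_i|\Big\}.$$
The $j$ functionals $\beta_0+v_i^Tb$ are linearly independent, and their joint prior density at $z$ is at most $C(1+\|z\|)^{-j-\nu_j}$. Hence $m_{\gamma_T}\le C\bar L\lambda^{-j-\nu_j}$.

In $\gamma=\gamma_T\cup\{j+1\}$, we have $L\ge c\bar L$ on the box
$$|\beta_0-\lambda|\le1,\qquad b\in[3\lambda,4\lambda]^j,\qquad\beta_{j+1}\in[2\lambda,3\lambda].$$
Its prior mass is of order $\lambda^{-1-\nu_{j+1}}$. Therefore
$$m_\gamma/m_{\gamma_T}\ge c\,\lambda^{\,j-1+\nu_j-\nu_{j+1}},$$
and uniform consistency requires (3). ∎

### E.4 Proof of Theorem 5

By the Cauchy–Binet formula, the normalized Jeffreys density is within constant factors of
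$$\sum_B\prod_{a\in B}\sigma'(z_a^T\beta)^{1/2},$$
where $B$ ranges over the bases of $\mathbb R^k$ among the cells. Stirling's formula for the beta function gives
$$\int e^{-D_a(t)}\sigma'(t)^{1/2}\,dt\le Cn^{-1/2}$$
for every value of $Y_a$, including $0$ and $n_a$. Changing variables in each term of the sum yields $m_\gamma\le C\bar Ln^{-k/2}$.

For the lower bound, take the vertex $\beta^*$ and put $\omega_a=\{n\sigma'(z_a^T\beta^*)\}^{-1/2}$. Mixed cells have $\omega_a\asymp w_a$. The cells whose constraints are active at $\beta^*$ span $\mathbb R^k$, and they all have $\omega_a\le C$.

Choose a basis $B$ that minimizes $\prod_{a\in B}\omega_a$. Each of its members can be exchanged for an active cell, so $\omega_a\le C$ on $B$. Consider the box $\{v:|z_a^Tv|\le\omega_a\text{ for }a\in B\}$. By the exchange property, $|z_a^Tv|\le C\min(\omega_a,1)$ on this box for every cell.

On the translate of the box by $\beta^*$, the likelihood is at least $c\bar L$ and the prior density is at least $cn^{-k/2}\prod_{a\in B}\omega_a^{-1}$. The volume is of order $\prod_{a\in B}\omega_a$. Hence $m_\gamma\ge c\bar Ln^{-k/2}$.

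Since $L_0\le\hat L_\gamma\le\bar L\le CL_0$, the expansion follows. Together with Lemma 1, it gives uniform consistency. ∎

## Appendix F: Proof of Theorem 6 (Separation without a margin)

Take independent variables $s,U,W,z_3$. Here $s$ is a fair sign, $U$ has distribution function $F$ and a positive density on $(0,1)$, $W$ is uniform on $(1,2)$, and $z_3$ is uniform on $(-1,1)$. Put
$$z_1=sU,\qquad z_2=s(W-4U),\qquad y=\mathbf 1(s=1).$$
Then $z_1$ separates the classes without a margin, while $s(4z_1+z_2)\ge1$. We use two designs:

- Design I has $(x_1,x_2)=(z_1,z_2)$ and $\gamma_T=\{1\}$.
- Design II has $(x_1,x_2,x_3)=(z_1-z_3,\ z_3,\ z_2)$ and $\gamma_T=\{1,2\}$.

Any remaining covariates are independent and uniform on $(-1,1)$. If a covariate of $\gamma_T$ is omitted, both classes have positive density near the origin in the remaining coordinates. Thus $\theta\in\Theta(\gamma_T)$ in both designs.

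For all $w$ and $t$ we have $\{\sigma(t+w)+\sigma(t-w)\}/2\le\sigma(|t|)$. Averaging over $s$ shows that, in either design,
$$\mathsf E\,L_{\gamma_T}(\beta)\le\{\mathsf E\,\sigma(|\beta_1|U)\}^n\le\exp\{-nF(1/|\beta_1|)/4\}. \tag{15}$$
In a model that spans $z_1$ and $z_2$, let $\mu(\beta)$ be the minimum of $s\,\mathbf x^T\beta$ over the support. This function does not depend on $F$. We have $L(\beta)\ge\sigma(\mu(\beta))^n$, and $\mu(\beta)\ge c\|\beta\|$ on an open cone.

*Part (i).* Use Design I. Then
$$m_{\{1,2\}}\ge a_n:=\int\sigma(\mu(\beta))^n\,d\Pi_{\{1,2\}}(\beta).$$
Full support implies $n^{-1}\log a_n\to0$. Choose $B_n$ increasing strictly to infinity with $\Pi_{\{1\}}(|\beta_1|>B_n)\le a_n/n$. Because $n^{-1}\log(n/a_n)\to0$, there is a piecewise linear, strictly increasing $F$ such that
$$F(1/B_n)\ge4n^{-1}\log(n/a_n)$$
for all large $n$. By (15), $\mathsf E\,m_{\{1\}}\le2a_n/n$. Hence $m_{\{1\}}/m_{\{1,2\}}\to0$ in probability.

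*Part (ii).* Take $U$ uniform in both designs. W.h.p. the density of (1) lies between constant multiples of the densities of $c\sqrt g\,\xi$ and $C\sqrt g\,\xi$, where $\xi$ is standard normal. We use these nonrandom priors for lower and upper bounds.

In Design I, the event $s\beta_0+\beta_1U\le0$ has probability at least $\frac12\min(1,|\beta_0/\beta_1|)$. Therefore
$$\mathsf E\,L_{\{1\}}(\beta)\le\exp\{-n\min(1,|\beta_0/\beta_1|)/4\}.$$
Under an isotropic prior, $\beta_0/\beta_1$ is standard Cauchy, so $m_{\{1\}}=O_P(1/n)$. Since $\sigma(\lambda)^n\ge e^{-1}$, we also have w.h.p.
$$m_{\{1,2\}}\ge c\Pr(\sqrt g\,\|\xi\|\ge C\lambda),\qquad g\sim H_{\{1,2\}},\quad\xi\in\mathbb R^3 .$$
Consistency in Design I thus forces $\Pr(\sqrt g\,\|\xi\|\ge t)\le Ce^{-ct}$ for all $t>0$.

Assume this tail bound and turn to Design II. Splitting the integral of (15) at $\|\beta\|=\sqrt n$ gives $m_{\{1,2\}}=O_P(e^{-c\sqrt n})$. The model $\{1,2,3\}$ has a margin, so $m_{\{1,2,3\}}\ge e^{-C\lambda^2}$ w.h.p., whatever its mixing distribution. Hence $\Pr(\gamma_T\mid y)\to0$ in Design II. ∎

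## Appendix G: Proof of Theorem 7 (A uniformly consistent prior)

It suffices to treat an arbitrary sequence of finite true coefficients $\beta$ with $\theta\in\Theta_\epsilon(\gamma_T)$. Put $k=k_{\gamma_T}$. We call the two terms of (4) the *center* and the *tail*. The probability of the conditioning event in the center tends to one.

*Step 1: The tail of the true model.* The grid $n^{-1}\mathbb Z\cap[-n,n]$ cuts the line into closed intervals of length $1/n$ and two closed rays. For each $i$, choose a piece that contains $\mathbf x_i^T\beta$. The vectors $b$ in model $\gamma_T$ with every $\mathbf x_i^Tb$ in its chosen piece form a nonempty polyhedron that contains no line. Any vertex $b^*$ of it has the form $X_{S,\gamma_T}^{-1}z$. The corresponding Gaussian component of $\Gamma_{\gamma_T}$ has weight at least $(3n^3)^{-k}$.

Replace $\beta$ by $b^*$. An observation assigned to an interval loses at most $1/n$ in log-likelihood. Except with probability $ne^{-n}$, every observation assigned to a ray has the response indicated by that ray, and then loses at most $e^{-n}$. Thus $\Lambda(b^*)\ge e^{-2}$ w.h.p.

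Under this Gaussian component, $\|X(b-b^*)\|_1\le1$ with probability bounded away from zero. Such a perturbation changes the log-likelihood by at most one. Therefore, w.h.p.,
$$Z_{\gamma_T}\ge c\,n^{-2k^2-3k}. \tag{16}$$
Lemma 1 now eliminates the models that do not contain $\gamma_T$.

*Step 2: The tail of a larger model.* Let $\gamma\supsetneq\gamma_T$. Since $\mathsf E\{\Lambda(b)\mid X\}\le1$, the tail contributes $O_P(n^{-2(k+1)^2})$ to $Z_\gamma$. This is negligible compared with (16).

*Step 3: The center of a larger model.* Choose $K$ so that $\mathsf E\{\mathbf x\mathbf x^T\mathbf 1(\|\mathbf x\|\le K)\}$ is nonsingular. W.h.p., for all $v$,
$$\|v\|_n\asymp\|v\|,\qquad\frac1n\sum_{i:\|\mathbf x_i\|\le K}|\mathbf x_i^Tv|\ge c\|v\|_n .$$
Let $\|b\|_n\le R_n+p$. Move from $b$ toward $\beta$ through an $\|\cdot\|_n$-distance of $\min(1,\|b-\beta\|_n)$. Along this segment $\sigma'\ge ce^{-CR_n}$ at every observation with $\|\mathbf x_i\|\le K$. Since $\sigma$ is monotone,
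$$d_n(b)\ge c\,e^{-CR_n}\min(1,\|b-\beta\|_n). \tag{17}$$

Put $\rho_n=n^{-1/2+1/(4p+4)}$, and note that $e^{-CR_n}=n^{-o(1)}$. By (17) and Lemma 1, the part of the center with $\|b-\beta\|_n>\rho_n$ contributes at most $\exp(-n^c)$ to $Z_\gamma$ w.h.p. This is also negligible compared with (16).

The prior density of the center is bounded. By Markov's inequality, the part with $\|b-\beta\|_n\le\rho_n$ contributes
$$O_P(\rho_n^{k_\gamma})=O_P(n^{-k/2-1/4}). \tag{18}$$
This part is empty unless $\|\beta\|_n\le R_n+p-p_\gamma+\rho_n$.

If it is nonempty, then for large $n$ the ball $\|b-\beta\|_n\le n^{-1/2}$ of the true model lies inside the center of that model, because $p_{\gamma_T}\le p_\gamma-1$. The prior mass of this ball is at least
$$c\,n^{-k/2}e^{-CR_n^2}=n^{-k/2-o(1)}.$$
Let $P$ be the projection onto the column space of $X_{\gamma_T}$, and let $e$ be the vector of residuals $y_i-\theta(\mathbf x_i)$. On the ball we have $\|X(b-\beta)\|\le1$, so $\sigma'\le1/4$ gives $\log\Lambda(b)\ge-\|Pe\|-1/8$. Moreover $\mathsf E\|Pe\|^2\le k/4$. Hence
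$$Z_{\gamma_T}\ge n^{-k/2-o(1)}e^{-O_P(1)},$$
which dominates (18). This proves (i).

*Step 4: Fixed finite coefficients.* Let $\beta$ be fixed and belong to $\gamma$. The last argument shows that the marginal likelihood under $\Pi_\gamma$ is at least $L_0n^{-k_\gamma/2}e^{-O_P(1)}$.

Repeat the argument for (17), now moving from the fixed point $\beta$ toward $b$. It gives $d_n(b)\ge c$ for all $b$ outside the center. By Lemma 1, removing that region changes the marginal likelihood by at most $L_0e^{-cn}$ w.h.p. The new tail adds $L_0\,O_P(n^{-2k_\gamma^2})$. Both changes are negligible and the normalizing factors tend to one, which proves (ii). ∎
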